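# Exact Breakdown, Bias and Gauge of Iterated Huber-skip Algorithms in Contaminated Normal Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robustified Least Squares (RLS) and Impulse Indicator Saturation (IIS) alternate between rejecting large residuals and re-estimating a regression and its scale. Their asymptotic theory assumes that there are no outliers. This paper gives exact worst-case results when outliers are present. We first show that the iteration decreases an explicit criterion and terminates on every data set. We then take normal errors and regressors, a fixed cut-off, a consistent start and a fixed share of arbitrary outliers. We find the breakdown point and the worst gauge, rejection threshold and slope bias over all iterations, the last for cut-offs of at least one. The breakdown point is 0.245 at the cut-off 1.96. We also find it for a least median of squares start with cut-off at least one, and for IIS with one clean half and no intercept. Both lie below one half. Finally, we take the Poisson cut-off, normal errors, sub-Gaussian regressors that may trend, and of order $n/\log n$ outlying responses. There we obtain a sharp Poisson bound on the gauge and the exact detection thresholds of RLS and IIS.

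**Keywords:** iterated 1-step Huber-skip M-estimator, Robustified Least Squares, Impulse Indicator Saturation, breakdown point, maximum bias, gauge, potency.

**Contents**

1 Introduction
2 Model and outlier detection algorithms
3 A finite sample result on the iteration
4 Worst-case behaviour with a fixed cut-off
5 Gauge and potency with the Poisson cut-off
6 Conclusion
A Some inequalities for the normal distribution
B Proofs in §3 and §4
C Proofs in §5
References

## 1 Introduction

Applied researchers often delete observations whose residuals exceed $c$ estimated standard deviations, estimate the model again, and repeat. With a consistency factor in the variance estimator, this is the iterated 1-step Huber-skip M-estimator. Started from full sample least squares, it is Robustified Least Squares (RLS). Started from two half samples, it is the split-half version of Impulse Indicator Saturation (IIS), see Hendry, Johansen and Santos (2008). Such algorithms are judged by their gauge, the rate at which they reject good observations, and their potency, the rate at which they reject outliers.

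Johansen and Nielsen (2009, 2013, 2016) derived expansions, a fixed point theory and distributions for the gauge. Jiao (2015) proved tightness uniformly in the iteration and the cut-off, and a Poisson limit for the gauge at each iteration, see also Jiao and Nielsen (2017). Jiao (2026) treats instrumental variables. These results assume that there are no outliers. Jiao (2015, §7) asks what happens otherwise, and how algorithms with the same gauge compare in potency. The existing method linearises the iteration near the true parameter, so it does not apply when outliers lead the iterates away from that point.

This paper addresses these questions through a global property of the iteration. Let $S(V)$ be the residual sum of squares of the retained set $V$, and let $K$ be $c^2$ divided by the consistency factor. Then $S(V)/|V|^K$ never increases, whatever the data. In particular, the algorithm cannot cycle.

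The main result concerns a fixed cut-off, normal errors and regressors, and arbitrary outliers, including leverage points. For a consistent start we find the exact breakdown point. Below it we find the worst gauge, the worst rejection threshold and, for $c\ge1$, the worst slope bias. These are attained even when the algorithm starts at the true parameter. Above it, the algorithm can end by rejecting every good observation. We also obtain the breakdown points for a least median of squares start with $c\ge1$, and for IIS with a clean half and no intercept.

We then let $c=c_n$ grow so that $\lambda$ false detections are expected in clean normal data, and allow $\theta n/c_n^2$ outlying responses. The regressors are sub-Gaussian after normalisation and may trend. The worst limit law of the number of false detections is Poisson with mean $\lambda e^{\theta/2}$. In units of $\sigma c_n$, the worst detection threshold of fully iterated RLS is $(1-\theta)^{-1/2}$, and is infinite for $\theta\ge1$. For IIS with a clean half it is $(1+\theta/m)^{m/2}$ after $m$ iterations and $e^{\theta/2}$ at termination. This confirms, in this setting, the suggestion in Jiao (2015, §2.3) that IIS is the more robust of the two when a clean subsample is known.

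The closest results under contamination concern other procedures. Hampel (1985) found breakdown points of the mean after outlier rejection. Davies and Gather (1993) studied the largest outlier that a univariate rule can miss. Rousseeuw and Croux (1994) showed that bias can grow with the number of steps of a location M-estimator, and Gervini and Yohai (2002) analysed one reweighting step in regression. Berenguer-Rico, Johansen and Nielsen (2023) and Klooster and Nielsen (2025) studied least trimmed squares and M-estimators with distant outliers. The order $n/\log n$ is also critical in multiple testing with an unknown null distribution, see Roquain and Verzelen (2022).

Martin, Yohai and Zamar (1989) and Berrendero, Mendes and Tyler (2007) derived maximum bias functions of global minimisers. Our upper bound on the bias follows their idea of comparing a criterion at the true parameter with its value at a plane through all the outliers. For a global minimiser, a distant point mass makes such a bound sharp. A local iteration simply rejects that point mass. The main work here is to construct outliers that lead the iteration all the way to the bound.

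The paper is organised as follows. The model and algorithms are in §2 and the finite sample result is in §3. Fixed cut-offs are treated in §4 and the Poisson cut-off in §5, while §6 concludes. Proofs are in the appendices.

## 2 Model and outlier detection algorithms

We describe the contaminated regression, the algorithms and the measures of performance.

### 2.1 Model

The indices $1,\dots,n$ are divided into non-random sets $G$ of good observations and $O$ of outliers, with $k=|O|$. The algorithms do not know this division. The good observations satisfy
$$y_i=x_i'\beta+\varepsilon_i,\qquad \varepsilon_i\sim \mathsf N(0,\sigma^2),\qquad i\in G.$$
A *contamination* is a choice, for each $n$, of the outlying observations. It may depend on all the good data.

Let $\varphi$ be the standard normal density and define
$$\psi(t)=\int_{-t}^t\varphi(u)\,du,\qquad \tau(t)=\int_{-t}^tu^2\varphi(u)\,du=\psi(t)-2t\varphi(t).$$
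For a cut-off $c>0$ the consistency factor is $\varsigma^2=\tau(c)/\psi(c)$. Put
$$K=K(c)=c^2\psi(c)/\tau(c)>1.$$

### 2.2 The algorithms

For a set of indices $V$, let $S(V)=\min_b\sum_{i\in V}(y_i-x_i'b)^2$.

**Algorithm 2.1. Iterated 1-step Huber-skip M-estimator.** *Choose $c>0$.*

1. *Choose a non-empty set $V_1$ and let $m=1$.*
2. *Let $\hat\beta_m$ be a least squares estimator on $V_m$, keeping the previous value if it is a solution. Let $\hat\sigma_m^2=S(V_m)/(\varsigma^2|V_m|)$.*
3. *With the rejection threshold $w_m=c\hat\sigma_m$, put*
$$V_{m+1}=\{i:|y_i-x_i'\hat\beta_m|\le w_m\}.\tag{2.1}$$
4. *Increase $m$ by one and return to 2.*

Thus $w_m^2=KS(V_m)/|V_m|$. Initial estimators $\hat\beta_0,\hat\sigma_0$ define $V_1$ through (2.1). We consider four starts.

* A *consistent start* has $(\hat\beta_0,\hat\sigma_0)\to(\beta,\sigma)$ in probability under every contamination. Examples are the true value and least squares on a growing subsample known to be clean.
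* *RLS* uses full sample least squares, with $\hat\sigma_0^2=S(\{1,\dots,n\})/n$.
* *Least median of squares* (LMS), due to Rousseeuw (1984), minimises the $(\lfloor n/2\rfloor+1)$th smallest absolute residual. The minimum divided by $\psi^{-1}(1/2)$ is $\hat\sigma_0$.
* *IIS* splits the sample into non-random halves $I_1,I_2$ of sizes $n/2+O(1)$. It computes least squares estimators $\tilde\beta_j$ and $\tilde\sigma_j^2=S(I_j)/|I_j|$ on each. An observation belongs to $V_1$ if it satisfies (2.1) at the estimators from the other half.

### 2.3 Measures of performance

The gauge at iteration $m$ is $\hat\gamma_m=|G\setminus V_{m+1}|/|G|$. Potency is governed by $w_m$, since outliers with smaller residuals go undetected. We write *whp* for "with probability tending to one".

A statistic $T_n$ has *worst case* $T^*\le\infty$ if two conditions hold. For every $T>T^*$, every contamination gives $T_n<T$ whp. For every $T<T^*$, some contamination gives $T_n>T$ whp.

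## 3 A finite sample result on the iteration

The first result needs no assumptions on the data. Let $r_{(1)}(b)\le r_{(2)}(b)\le\cdots$ be the ordered values of $|y_i-x_i'b|$ for $i\in G$.

**Theorem 3.1.** *Consider Algorithm 2.1 with any data and any non-empty $V_1$.*

*(a) The ratio $S(V_m)/|V_m|^K$ is non-increasing. After finitely many iterations $(V_m,\hat\beta_m,\hat\sigma_m)$ is constant.*

*(b) For all $m$, $\hat\sigma_m^2\le\hat\sigma_1^2(|V_m|/|V_1|)^{K-1}$.*

*(c) Suppose that an integer $g\le|G|$ satisfies*
$$K\sum_{j=1}^g r_{(j)}^2(b)\ge(g+k)\,r_{(g)}^2(b)\quad\text{for all }b.\tag{3.1}$$
*Then $|V_m\cap G|\ge g$ implies $|V_{m+1}\cap G|\ge g$.*

Terminal values carry the subscript $\infty$.

Descent arguments are known when the number of retained observations is fixed, see Rousseeuw and Van Driessen (2006), and when the threshold is fixed, see Huang, Fu and Sidiropoulos (2018). In Algorithm 2.1 both vary. Part (b) prevents the scale from exploding through iteration, and part (c) gives a condition under which it cannot implode.

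## 4 Worst-case behaviour with a fixed cut-off

We state the assumptions, then the result for a consistent start, and then the results for LMS and IIS.

### 4.1 Assumptions

**Assumption 4.1.** *The cut-off $c$ is fixed. Either $x_i=z_i$ or $x_i=(1,z_i')'$, where $z_i\in\mathbb R^p$ and $p\ge1$. Further:*

*(i) $k/n\to\alpha\in(0,1)$, and the pairs $(z_i,y_i)$, $i\in O$, are arbitrary;*

*(ii) the empirical distribution of $(z_i,\varepsilon_i)$, $i\in G$, converges in probability, weakly and with its second moments, to $\mathsf N(\mu_z,\Sigma)\otimes\mathsf N(0,\sigma^2)$. Here $\Sigma>0$, and $\mu_z=0$ if there is no intercept.*

This is the usual central model of maximum bias theory, without the requirement of independence. It includes stationary Gaussian autoregressions. The upper bounds below then cover additive outliers, provided every affected pair is counted in $O$.

Let $\eta=\alpha/(1-\alpha)$. The slope bias is $\hat b_m=|\Sigma^{1/2}(\hat\beta_m^z-\beta^z)|/\sigma$, where the superscript selects the coefficients of $z_i$.

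The algorithm is *stable* if every contamination gives
$$\sup_{m\ge1}\big(|\hat\beta_m|+\hat\sigma_m+\hat\sigma_m^{-1}\big)=O_p(1).$$
It *collapses* if some contamination gives $\hat\sigma_\infty=0$ and $\hat\gamma_\infty=1$ whp, with $\hat b_\infty\to\infty$ in probability.

### 4.2 An exact worst-case result

The results are expressed through
$$h(t)=K\tau(t)/t^2-\psi(t).$$
By Lemma A.1, $h$ rises from $h(0)=0$ to a maximum at some $t_*<c$ and then decreases, with $h(c)=0$. Define
$$\alpha^*(c)=h(t_*)/\{1+h(t_*)\}.$$
For $\alpha<\alpha^*(c)$, let $t_\eta\in(t_*,c)$ solve $h(t)=\eta$. Let $w_\eta$ be the unique solution $w>c$ of
$$w^2=c^2\Big\{\frac{\psi(w)+\eta}{\psi(c)}\Big\}^{K-1},\tag{4.1}$$
and put
$$B_\eta=\frac{\tau(c)}{\tau(t_\eta)}\Big\{\frac{\psi(t_\eta)+\eta}{\psi(c)}\Big\}^{K}-1.\tag{4.2}$$

**Theorem 4.1.** *Consider Algorithm 2.1 with a consistent start. Suppose Assumption 4.1 holds.*

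*(a) If $\alpha<\alpha^*(c)$, the algorithm is stable, and*

* *the worst case of $\sup_m\hat\gamma_m$ is $1-\psi(t_\eta)$;*
* *the worst case of $\sup_mw_m/\sigma$ is $w_\eta$;*
* *if $c\ge1$, the worst case of $\sup_m\hat b_m^2$ is $B_\eta$.*

*Without an intercept, these are also the worst cases of the terminal values.*

*(b) If $\alpha>\alpha^*(c)$, the algorithm collapses.*

Breakdown is abrupt, since $B_\eta$ has a finite limit as $\alpha\uparrow\alpha^*(c)$. It is caused by outliers very close to the true regression plane. They reduce the scale estimate, so good observations are rejected, which reduces the scale estimate again.

The worst bias arises differently. The outliers lie on one false plane and have graded leverage. Each group that is admitted tilts the fit just enough to admit the next.

### 4.3 Breakdown from the LMS and IIS starts

For $\alpha<1/2$ put $f=1-2\alpha$ and
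$$t_{\rm LMS}=c\,\frac{\psi^{-1}\{(1-\eta)/2\}}{\psi^{-1}(1/2)},\qquad
t_{\rm IIS}^2=K\,\frac{f\tau(c)+\tau(c\sqrt f)}{f\psi(c)+\psi(c\sqrt f)+1-f}.$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds with $\alpha<1/2$. Consider either*

*(i) the LMS start with $c\ge1$, and let $t_0=t_{\rm LMS}$; or*

*(ii) IIS without an intercept, with $O\subset I_2$ and Assumption 4.1(ii) holding in each half, and let $t_0=t_{\rm IIS}$.*

*The algorithm is stable if $\eta<h\{\min(t_0,t_*)\}$ and collapses if $\eta>h\{\min(t_0,t_*)\}$. Equality holds at a unique $\alpha$, which is strictly below $1/2$.*

Thus reweighting LMS until convergence always loses part of its breakdown point of one half. Table 1 evaluates the formulas. Among its cut-offs, a larger value gives a higher breakdown point at the price of a larger worst bias.

| $c$ | $1-\psi(c)$ | $\alpha^*(c)$ | IIS | LMS | $1-\psi(t_\eta)$ | $w_\eta$ | $B_\eta$ |
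|---|---|---|---|---|---|---|---|
| 1.960 | 0.05 | 0.245 | 0.245 | 0.245 | 0.084 | 2.66 | 0.77 |
| 2.576 | 0.01 | 0.429 | 0.429 | 0.404 | 0.017 | 3.68 | 1.15 |
| 3.291 | 0.001 | 0.607 | 0.493 | 0.462 | 0.002 | 5.59 | 2.18 |

Table 1: The nominal gauge, the breakdown points in Theorems 4.1 and 4.2, and the worst cases in Theorem 4.1(a) for $\alpha=0.1$.

## 5 Gauge and potency with the Poisson cut-off

We now compare RLS and IIS at equal gauge, with more general regressors.

### 5.1 Background and assumptions

Fix $\lambda>0$ and define $c_n$ by $n\{1-\psi(c_n)\}=\lambda$, so that $c_n^2\sim2\log n$. Without outliers, Jiao (2015, Theorems 4.2, 4.3) showed that the number of rejections is asymptotically Poisson$(\lambda)$ at each iteration of both algorithms.

**Assumption 5.1.** *The cut-off is $c_n$, and:*

*(i) for a filtration $\mathcal F_i$, the variables $x_i,\varepsilon_{i-1}$ are $\mathcal F_{i-1}$-measurable, and $\varepsilon_i\sim\mathsf N(0,\sigma^2)$ is independent of $\mathcal F_{i-1}$;*

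*(ii) for non-random invertible matrices $N$ and some $\delta_0>0$, the vectors $\tilde x_i=n^{1/2}N'x_i$ satisfy*
$$\frac1n\sum_{i=1}^n\mathsf E\exp(\delta_0|\tilde x_i|^2)=O(1),\qquad
\Big(\frac1n\sum_{i\in I_j}\tilde x_i\tilde x_i'\Big)^{-1}=O_p(1),\quad j=1,2;$$

*(iii) $kc_n^2/n\to\theta\in(0,\infty)$. The responses $y_i$, $i\in O$, are arbitrary, and the regressors are not contaminated.*

Condition (ii) allows an intercept, polynomial trends, stationary Gaussian regressors and Gaussian random walks.

### 5.2 A Poisson bound for the gauge

**Theorem 5.1.** *Consider RLS or IIS under Assumption 5.1. Let $E=\{i\in G:\varepsilon_i^2/\sigma^2>c_n^2-\theta\}$. Then*
$$|E|\xrightarrow{D}\mathrm{Poisson}(\lambda e^{\theta/2}).$$
*Under every contamination, whp, $G\setminus V_{m+1}\subset E$ for all $m\ge1$. If $y_i=x_i'\beta$ for $i\in O$, then whp equality holds for all $m\ge1$.*

The two algorithms therefore share their worst gauge as well as their nominal gauge.

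### 5.3 Detection thresholds

Let $\rho_m=\hat\sigma_m/\sigma$. Appendix C shows that $\max_i|x_i'(\hat\beta_m-\beta)|=o_p(w_m)$ uniformly in $m$. Hence iteration $m$ detects an outlier precisely when $|y_i-x_i'\beta|$ exceeds $\{1+o_p(1)\}\sigma c_n\rho_m$.

**Theorem 5.2.** *Suppose Assumption 5.1 holds.*

*(a) For RLS, the worst case of $\rho_m$ is infinite for each fixed $m$. The worst case of $\rho_\infty$ is $(1-\theta)^{-1/2}$ if $\theta<1$, and is infinite if $\theta\ge1$.*

*(b) For IIS with $O\subset I_2$, the worst case of $\rho_m$ is $(1+\theta/m)^{m/2}$ for each fixed $m\ge1$. The worst case of both $\rho_\infty$ and $\sup_m\rho_m$ is $e^{\theta/2}$.*

*(c) For IIS with exactly one outlier in $I_1$, the worst case of $\rho_\infty$ is the same as for RLS.*

Iteration is essential for RLS, but it weakens the guarantee for IIS with a clean half. IIS nevertheless stays strictly ahead, since $e^\theta<1/(1-\theta)$ for $0<\theta<1$. A single outlier in the supposedly clean half removes this advantage.

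## 6 Conclusion

The iterated Huber-skip estimator is a descent method for $S(V)/|V|^K$. This gives exact breakdown points and worst cases under contamination, and a comparison of RLS and IIS at equal gauge.

Several cases remain open. The constants in §4 rely on normal regressors, and the behaviour exactly at the breakdown point is not determined. The fixed cut-off result for IIS excludes an intercept, and §5 excludes contaminated regressors. If the cut-off changes between iterations, so does the criterion, and a different argument is needed.

## A Some inequalities for the normal distribution

Put $\kappa=1/K$ and
$$\chi(t)=\frac{\tau(t)}{t^3\varphi(t)},\qquad D(t)=\chi(t)-1+\kappa,\qquad A(t)=t^2\tau(t)^{\kappa-1}.$$
Since $\psi'=2\varphi$ and $\tau'=2t^2\varphi$,
$$\frac{d\log\tau}{d\log t}=\frac2\chi,\qquad \frac{d\log A}{d\log\tau}=D,\qquad h'=-2K\varphi D.\tag{A.1}$$

**Lemma A.1.** *(a) $D$ is strictly increasing and has a zero $t_*\in(0,c)$. Hence $h$ increases up to $t_*$ and then decreases, while $A$ increases to infinity on $[t_*,\infty)$.*

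*(b) $K(t)<K(c)$ for $t<c$. For $\eta\ge0$, the function $\{\psi(w)+\eta\}^{K-1}/w^2$ has a negative derivative on $[c,\infty)$.*

*(c) If $c\ge1$, then $dD/d\log A\ge1$ on $(t_*,\infty)$.*

**Proof.** (a) Integration by parts gives $3-2/\chi=\int_{-t}^tu^4\varphi(u)du/\tau(t)$. As $\varphi$ decreases on $(0,\infty)$, this ratio lies in $(0,3t^2/5]$. Thus $\chi>2/3$ and
$$\frac{d\log\chi}{d\log t}=\frac2\chi-3+t^2\ge\frac23\Big(3-\frac2\chi\Big).$$
By (A.1),
$$d\chi/d\log\tau\ge\chi(\chi-2/3)>0.\tag{A.2}$$
Since $h(0+)=h(c)=0$, Rolle's theorem gives the zero $t_*$.

(b) The first claim restates $h>0$ on $(0,c)$. The inequality $D(c)>0$ is equivalent to $(K-1)c\varphi(c)<\psi(c)$. Moreover, $w\varphi(w)/\psi(w)=\{1-\tau(w)/\psi(w)\}/2$ is decreasing. So $(K-1)w\varphi(w)<\psi(w)+\eta$ for $w\ge c$, which is the second claim.

(c) We have $K\ge K(1)>3.4>36/11$. Therefore
$$\chi(\chi-2/3)-D=(\chi-5/6)^2+11/36-\kappa>0.$$
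Combine this with (A.1) and (A.2). ■

In the rest of Appendix A and in the proofs for §4, equivariance lets us take $\beta=0$, $\sigma=1$, $\mu_z=0$ and $\Sigma=I$. Let $\mathsf P_0$ be the standard normal law of $(z,y)$. For a coefficient vector $b$, put $s_b^2=1+|b^z|^2$. Let $Q_b$ be the quantile function of $|y-x'b|$ under $\mathsf P_0$, set to zero at negative arguments. Then $Q_0=\psi^{-1}$ and $\int_0^{\psi(t)}Q_0^2=\tau(t)$.

The residual $y-x'b$ is normal with variance $s_b^2$. So, for $0<u<1$,
$$Q_b(u)\ge s_bQ_0(u),\qquad Q_b(u)>Q_0(u)\ \text{ if }b\ne0,\qquad Q_b(u)\to\infty\ \text{ as }|b|\to\infty.\tag{A.3}$$

**Lemma A.2.** *The ratio $Q_b(u)/Q_0(u)$ is non-increasing in $u$.*

**Proof.** After scaling, the residual is $Z+a$ with $Z$ standard normal, and we may assume $a\ne0$. Fix $u_1$, and let $w$ and $t$ be the $u_1$-quantiles of $|Z+a|$ and $|Z|$. The log ratio of the densities of $|Z+a|/w$ and $|Z|/t$ at $v>0$ is
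$$\text{constant}+\log\cosh(awv)-(w^2-t^2)v^2/2.$$
This is strictly concave in $v^2$. Hence the difference $\Delta$ of the two distribution functions strictly decreases, then increases, then decreases, where pieces may be empty.

Also, $\Delta$ vanishes at $0$, $1$ and $\infty$. If it were positive somewhere in $(0,1)$, it would be strictly decreasing on $[1,\infty)$, which is impossible. So $\Delta\le0$ on $[0,1]$. This means $Q_b(u)/Q_b(u_1)\ge Q_0(u)/Q_0(u_1)$ for $u\le u_1$. ■

Let $\hat Q_b$ be the empirical quantile function of the absolute residuals in $G$. Weak convergence to an absolutely continuous law on a Euclidean space is uniform over convex Borel sets (Ranga Rao, 1962). Applied along almost surely convergent subsequences, this shows that the distribution functions of the absolute residuals converge uniformly in $b$. Hence, for some $\delta_n=o_p(1)$ and all $b$ and $u<1-\delta_n$,
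$$Q_b(u-\delta_n)\le\hat Q_b(u)\le Q_b(u+\delta_n).\tag{A.4}$$
The lower bound holds for all $u\le1$.

**Lemma A.3.** *Under Assumption 4.1, uniformly in $b$,*
$$\int_0^{\psi(t)}\hat Q_b^2\ge s_b^2\{\tau(t)-o_p(1)\}\quad\text{uniformly in }t\in[0,\infty],\tag{A.5}$$
$$\int_0^{\psi(t)}\hat Q_b^2\ge\{\tau(t)/t^2-o_p(1)\}\,\hat Q_b^2\{\psi(t)\}\quad\text{for fixed }t>0.\tag{A.6}$$

**Proof.** By (A.3) and (A.4), $\hat Q_b(u)\ge s_bQ_0(u-\delta_n)$. By (A.4) and Lemma A.2, for $u\le\psi(t)$,
$$\hat Q_b(u)/\hat Q_b\{\psi(t)\}\ge Q_0(u-\delta_n)/Q_0\{\psi(t)+\delta_n\}.$$
Square both bounds and integrate, noting that $Q_0^2$ is integrable. ■

## B Proofs in §3 and §4

### B.1 Proof of Theorem 3.1

1. *Descent.* Write $r_i=y_i-x_i'\hat\beta_m$. The set $V_{m+1}$ is non-empty because $K>1$. It minimises $\sum_{i\in V}(r_i^2-w_m^2)$ over all $V$. With $a=|V_{m+1}|/|V_m|$, Bernoulli's inequality gives
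$$S(V_{m+1})\le\sum_{i\in V_{m+1}}r_i^2\le S(V_m)+w_m^2(|V_{m+1}|-|V_m|)=S(V_m)\{1+K(a-1)\}\le S(V_m)a^K.$$
This proves monotonicity, and (b) follows.

2. *Termination.* Suppose the ratio does not decrease. Then equality holds throughout, so $\hat\beta_m$ is a least squares estimator on $V_{m+1}$. Also, either $a=1$ or $S(V_m)=0$. In both cases $(\hat\beta_{m+1},w_{m+1})=(\hat\beta_m,w_m)$, and nothing changes afterwards. As there are finitely many sets, strict decreases cannot continue for ever.

3. *Part (c).* The ratio $\sum_{j\le g}r_{(j)}^2/(g+k)$ is non-decreasing in $g$. If $|V_m\cap G|\ge g$, then, at $b=\hat\beta_m$,
$$w_m^2\ge K\sum_{j\le g}r_{(j)}^2/(g+k)\ge r_{(g)}^2.\qquad■$$

### B.2 The upper bounds in Theorem 4.1(a)

**Lemma B.1.** *Suppose Assumption 4.1 holds.*

*(a) If $h(t)>\eta$, then whp the inequality $|V_m\cap G|\ge\psi(t)|G|$, once true, holds at all later iterations.*

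*(b) Suppose $S(V_1)=O_p(n)$, and that for some $u>0$, whp, $|V_m\cap G|\ge u|G|$ for all $m$. Then $\sup_m(|\hat\beta_m|+\hat\sigma_m+\hat\sigma_m^{-1})=O_p(1)$.*

**Proof.** (a) Since $K\tau(t)/t^2>\psi(t)+\eta$, (A.6) gives (3.1) whp for $g=\lceil\psi(t)|G|\rceil$.

(b) Theorem 3.1(b) bounds $\hat\sigma_m$ from above. By (A.4), whp $S(V_m)/|G|\ge(u/2)Q_{\hat\beta_m}^2(u/4)$ for all $m$. Now apply (A.3). ■

**Proof of the upper bounds.** Remainders below are uniform in $m$.

1. *Gauge and stability.* With a consistent start, $|V_1\cap G|/|G|\to\psi(c)$ in probability. Apply Lemma B.1 with $t\in(t_*,t_\eta)$ arbitrarily close to $t_\eta$.

2. *The level of the criterion.* Put $S_m=S(V_m)/|G|$, $N_m=|V_m|/|G|$ and $\mu=|V_1\cap O|/|G|$. Then $N_1=\psi(c)+\mu+o_p(1)$. Evaluating the sum of squares at $\hat\beta_0$ gives $S_1\le\tau(c)+c^2\mu+o_p(1)$, where
$$\tau(c)+c^2\mu=\tau(c)\{1+K\mu/\psi(c)\}\le\tau(c)\{1+\mu/\psi(c)\}^K.$$
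Theorem 3.1(a) now yields
$$S_m\le\{1+o_p(1)\}\,\tau(c)\{N_m/\psi(c)\}^K.\tag{B.1}$$

3. *Bias.* Define $t_m$ by $\psi(t_m)=|V_m\cap G|/|G|$. By step 1, whp $t_m\ge t_*$ for all $m$. We have $N_m\le\psi(t_m)+\eta+o(1)$, while (A.5) gives $S_m\ge(1+\hat b_m^2)\{\tau(t_m)-o_p(1)\}$. The derivative of $(\psi+\eta)^K/\tau$ has the sign of $h-\eta$, so its maximum on $[t_*,\infty]$ is at $t_\eta$. Hence (B.1) gives $\hat b_m^2\le B_\eta+o_p(1)$, for every $c>0$.

4. *Threshold.* By (A.3), $N_m\le\psi(w_{m-1})+\eta+o_p(1)$. So (B.1) gives
$$w_m^2=KS_m/N_m\le c^2\Big\{\frac{\psi(w_{m-1})+\eta}{\psi(c)}\Big\}^{K-1}+o_p(1).$$
By Lemma A.1(b), $w_\eta$ is well defined, and the right side of (4.1) is below $w^2$ for $w>w_\eta$. For such $w$, induction from $w_0\to c$ shows that whp $w_m\le w$ for all $m$. ■

### B.3 Sharpness in Theorem 4.1(a)

We reduce the problem to the fixed points of a limiting map. We then choose contaminations for which every fixed point is nearly worst.

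Call a measure $\nu$ on the $(z,y)$-space *admissible* if it has compact support and mass at most $\eta$, is invariant under $(z,y)\mapsto(-z,-y)$, and gives no mass to any set $\{|y-z'b|=w\}$ with $w>0$. Realise $\nu$ by non-random outliers in its support whose counting measure, divided by $|G|$, converges weakly to $\nu$. Put any remaining outliers at $(0,n)$. By stability, whp these are never retained.

For $\omega=(b,w)\in\mathbb R^p\times(0,\infty)$, restrict $\mathsf P_0+\nu$ to $\{|y-z'b|\le w\}$. Let $N(\omega)$ be the mass of this restriction and $S(\omega)$ its minimal integrated squared residual. Let $T(\omega)$ consist of its least squares slope and the threshold $\{KS(\omega)/N(\omega)\}^{1/2}$. By symmetry a fitted intercept would be zero. The map $T$ is continuous. Define the compact set
$$\Omega=\{(b,w):|b|^2\le B_\eta,\ t_\eta s_b\le w\le w_\eta\}.$$

**Lemma B.2.** *Let $\nu$ be admissible, in the setting of Theorem 4.1(a). For each fixed $m$, the slope and threshold at iteration $m$ converge in probability to $T^m(0,c)$, and any intercept converges to zero. The sequence $T^m(0,c)$ has a limit point in $\Omega$ that is a fixed point of $T$. Without an intercept, the distance from $(\hat\beta_\infty,w_\infty)$ to the fixed points in $\Omega$ is $o_p(1)$.*

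**Proof.** The boundaries of the retained regions are null sets, and the second moments converge. So the sample update converges to $T(\omega)$ along any sequence of arguments tending to $\omega$ with vanishing intercept. This gives the first claim by induction. The upper bounds then imply $T^m(0,c)\in\Omega$.

Let $\Lambda=S/N^K$. The proof of Theorem 3.1 shows that $\Lambda(T\omega)\le\Lambda(\omega)$, with equality only if $T\omega$ is a fixed point. At a limit point $\omega$ of the sequence, equality holds by continuity. Then $T\omega$ is both a fixed point and a limit point.

Without an intercept, the sample update converges to $T$ uniformly on a compact neighbourhood of $\Omega$. The terminal value is a fixed point of the sample update, and its distance to $\Omega$ is $o_p(1)$. Compactness gives the last claim. ■

It therefore suffices to find admissible measures all of whose fixed points in $\Omega$ are nearly worst. Let $t=w/s_b$ and $r=y-z'b$, and let $\nu_\omega$ be the restriction of $\nu$ to $|r|\le w$. Under $\mathsf P_0$ we have $\mathsf E(z\mid r)=-br/s_b^2$. So a fixed point satisfies
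$$\tau(t)b=\int zr\,d\nu_\omega,\qquad
w^2\Big\{\psi(t)+\int d\nu_\omega\Big\}=K\Big\{s_b^2\tau(t)+\int r^2d\nu_\omega\Big\}.\tag{B.2}$$

**Proof of sharpness for the gauge.** Put mass $\eta$ at the origin. Then (B.2) gives $b=0$ and $h(w)=\eta$. The only solution in $\Omega$ is $w=t_\eta$, with gauge $1-\psi(t_\eta)$. ■

**Proof of sharpness for the threshold.** Take $c'<c$ and $K'=K(c')<K$. Let $W$ solve (4.1) for the cut-off $c'$, so that $W\to w_\eta$ as $c'\to c$. Let $\nu$ be symmetric, concentrated on $\{z=0,\ c'\le|y|\le W\}$, and given by
$$\nu(|y|\le w)=\bar N(w)-\psi(w),\qquad \bar N(w)=\psi(c')(w/c')^{2/(K'-1)}.$$
By Lemma A.1(b), $\psi/\bar N$ decreases from one. So $\nu$ is a positive measure, and its mass is $\eta$.

A fixed point has $b=0$. For $c'\le w\le W$, the retained sum of squares is
$$\tau(c')+\int_{c'}^wu^2\,d\bar N(u)=w^2\bar N(w)/K'.$$
The update thus multiplies $w^2$ by $K/K'>1$. For $w<c'$ it multiplies $w^2$ by $K/K(w)>1$. Hence every fixed point has $w>W$. ■

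For the bias, write $B=B_\eta$. From $h(t_\eta)=\eta$ and $h(c)=0$, formula (4.2) is equivalent to
$$A(t_\eta)=A(c)(1+B)^{-\kappa}.\tag{B.3}$$
In particular $B>0$. For $q\ge0$ and $C>0$, define
$$\zeta=\frac{q}{\tau(t)+q},\qquad H(t,q)=\tau(t)(1+B\zeta),\qquad F(t,q,C)=CH(t,q)^\kappa-\psi(t).$$
In the construction below, $q$ is the second moment of the retained outlying regressors and $H$ is the residual sum of squares. Then $F$ is the outlier mass needed to bring the criterion to the level $C^{-K}$. Put also
$$R(\zeta)=\frac{(1+B\zeta)^{1-\kappa}}{1+B\zeta^2},\qquad
\bar C=\frac{R(1)}{\kappa A(t_*)},\qquad C_0=\frac1{\kappa A(c)}=\frac{\psi(c)}{\tau(c)^\kappa}.$$
Since $A(t_\eta)>A(t_*)$, (B.3) gives $C_0<\bar C$.

**Lemma B.3.** *Let $c\ge1$, $0<C<\bar C$ and $q\ge0$. Then $F(\cdot,q,C)$ has exactly one stationary point in $[t_*,\infty)$, and this is its minimiser on that interval. The minimum $M(q,C)$ is smooth, and*
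$$\partial_CM>0,\qquad \partial_q^2M<0,\qquad \partial_qM=\frac{B(1-\zeta)^2}{t^2(1+B\zeta^2)},\tag{B.4}$$
*where $t,\zeta$ are evaluated at the minimiser. Moreover, $M(0,C_0)=0$ and $M(q,C_0)<\eta$.*

**Proof.** We have $\partial H/\partial\tau=1+B\zeta^2$ and $\partial_qH=B(1-\zeta)^2$. Hence
$$\partial_tF=2\varphi(t)\{C\kappa t^2H^{\kappa-1}(1+B\zeta^2)-1\}=2\varphi(t)\{C\kappa A(t)/R(\zeta)-1\}.\tag{B.5}$$

1. *The function $R$.* Let $\ell=-(\log R)'$. For $0<\zeta\le1$, put $X=B\zeta^2/(1+B\zeta^2)$ and $Y=B\zeta/(1+B\zeta)\ge X$. Then $\zeta\ell=2X-(1-\kappa)Y$. Wherever this is non-negative,
$$\frac{d(\zeta\ell)}{d\log\zeta}=4X(1-X)-(1-\kappa)Y(1-Y)\ge2X(1-X)>0.$$
So $\zeta\ell$ is increasing once it is non-negative. Thus $R$ first increases and then decreases. As $R(0)=1>R(1)$, we have $R\ge R(1)$ on $[0,1]$.

2. *The curve of stationary points.* Since $C<\bar C$, each $\zeta\in[0,1]$ determines a unique $t(\zeta)>t_*$ with $C\kappa A\{t(\zeta)\}=R(\zeta)$. By (B.5), the pairs $(t,q)$ with $t\ge t_*$ and $\partial_tF=0$ are exactly
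$$t=t(\zeta),\qquad q=q(\zeta)=\tau\{t(\zeta)\}\,\zeta/(1-\zeta),\qquad0\le\zeta<1.$$
By (A.1),
$$\frac{d\log q}{d\zeta}=\frac1{\zeta(1-\zeta)}-\frac{\ell(\zeta)}{D\{t(\zeta)\}}.$$
This is positive if $\ell(\zeta)\le0$. If $\ell(\zeta)>0$, then Lemma A.1(c) and step 1 give
$$D\{t(\zeta)\}>D\{t(\zeta)\}-D\{t(1)\}\ge\log\frac{R(\zeta)}{R(1)}=\int_\zeta^1\ell\ge\zeta\ell(\zeta)\log\frac1\zeta\ge\zeta(1-\zeta)\ell(\zeta).$$
So it is positive in this case too. Also $q'(0)>0$. Thus $q(\cdot)$ maps $[0,1)$ onto $[0,\infty)$ with a positive derivative. The stationary point is therefore unique and smooth in $(q,C)$. It is the minimiser, because (B.5) is negative at $t_*$ and positive for large $t$.

3. *Derivatives.* The first derivatives of $M$ equal those of $F$ at the minimiser. With (B.5), this gives the first and last claims in (B.4). As $F(t,\cdot,C)$ is tangent to $M(\cdot,C)$ from above, $\partial_q^2M\le\partial_q^2F<0$.

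4. *Values.* For $q=0$ and $C=C_0$ the minimiser is $t=c$, where $F=0$. By (4.2),
$$M(q,C_0)\le F(t_\eta,q,C_0)<C_0\{\tau(t_\eta)(1+B)\}^\kappa-\psi(t_\eta)=\eta.\qquad■$$

**Proof of sharpness for the bias.**

1. *The contamination.* Fix a large $\bar q$. For $0\le q\le\bar q$, put $C_q=C_0+\xi q$ and $\mu(q)=M(q,C_q)$. By Lemma B.3, we can choose $\xi>0$ so small that $C_{\bar q}<\bar C$, $\mu(\bar q)<\eta$ and $\mu''<0<\mu'$. Then $L(q)=\mu'(q)^{-1/2}$ is continuous and strictly increasing.

Let $e_1$ be the first unit vector. Let $\nu$ be the symmetrised image of $\mu'(q)\,dq$ under
$$q\mapsto(z,y)=L(q)\,(e_1,\sqrt B).$$
This measure is admissible. The outliers with index at most $q$ have mass $\mu(q)$, and the integral of $|z|^2$ over them is $q$.

2. *Equations for a fixed point.* At a fixed point in $\Omega$, the retained outliers are those with $L|\sqrt B-b_1|\le w$. Their indices form an initial segment, with endpoint $q$ say, where $q=0$ if it is empty. The first equation in (B.2) gives $b=\zeta\sqrt B\,e_1$. The residual sum of squares is then $\tau(t)(1+B\zeta^2)+qB(1-\zeta)^2=H$. So the second equation reads
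$$t^2(1+B\zeta^2)\{\psi(t)+\mu(q)\}=KH.$$
Put $C=\{\psi(t)+\mu(q)\}H^{-\kappa}$. Then $F(t,q,C)=\mu(q)$, and $\partial_tF(t,q,C)=0$ by (B.5).

3. *Identification of $C$.* Since $t\ge t_\eta>t_*$,
$$F(t,q,C)=M(q,C_q)\le F(t,q,C_q).$$
Thus $C\le C_q<\bar C$. By Lemma B.3, $t$ minimises $F(\cdot,q,C)$. Hence $M(q,C)=M(q,C_q)$, and so $C=C_q$.

4. *All of $\nu$ is retained.* By (B.4),
$$L(q)^{-2}=\partial_qM+\xi\,\partial_CM>\partial_qM=(\sqrt B-b_1)^2/w^2.$$
The outlier with index $q$ is therefore strictly inside the threshold. By continuity of $L$, this forces $q=\bar q$. Hence $|b|^2=B\zeta^2\ge B\bar q^2/(1+\bar q)^2$, which tends to $B$ as $\bar q\to\infty$. ■

### B.4 Proofs of Theorem 4.1(b) and Theorem 4.2

We use one contamination for all starts. Choose a non-random $d=d_n\in(0,n^{-2}]$ so small that whp
$$|y_i|\ge n^2d\,(1+|x_i|)\quad\text{for all }i\in G.\tag{B.6}$$
This is possible because the good $y_i$ are almost surely non-zero. Fix $0<\eta_0<\eta/(4K)$. The outliers form two groups.

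* The *anchors* are $J$ copies of each of the $4p$ points $(z,y)=(\pm e_j,\pm d)$, where $4pJ/|G|\to\eta_0$.
* The *core* consists of the other outliers, spread over the $2p$ points $z=\pm d^2e_j$, with $y=\beta^*z_1$. Here $\beta^*\in[n/2,n]$ is chosen so that no good observation lies on this plane.

The anchors have $\sum x_iy_i=0$ and $\sum x_ix_i'\ge4JI$. The core has $|y_i|\le d/n$. All outliers have $|x_i|\le2$, so $|\sum_Ox_iy_i|\le2d$.

**Lemma B.4.** *Suppose $h<\eta$ on $(0,t_0]$. Suppose also that, under this contamination, $(\hat\beta_m,w_m)\to(0,t_0)$ in probability for some fixed $m$. Then the algorithm collapses.*

**Proof.**

1. *The threshold becomes small.* If the state tends to $(0,t)$ with $t>0$, then whp all outliers are retained. The next state tends to $(0,t_+)$, where $t_+^2=K\tau(t)/\{\psi(t)+\eta\}$. This map is continuous, and $t_+<t$ on $(0,t_0]$, so its iterates decrease to zero.

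Call a state *small* if $2d\le w\le\bar w$ and $|\hat\beta|\le w/4$. For any fixed $\bar w>0$, the state is whp small at some fixed iteration. Further,
$$a_n=|G|^{-1}\sum_{i\in G}(1+|x_i|)^2\,1\{|y_i|\le\bar w(1+|x_i|)\}$$
converges in probability to a constant that vanishes as $\bar w\to0$.

2. *All good observations leave.* A small state retains all outliers. Each good observation that it retains has $|y_i|\le w(1+|x_i|)$. Let $V$ be the retained set and $(\hat\beta_+,w_+)$ the next state. Suppose $V$ contains a good observation $i$. The anchors and (B.6) give
$$S(V)\ge\min_b\{(y_i-x_i'b)^2+|b|^2\}=y_i^2/(1+|x_i|^2)\ge n^4d^2.$$
Hence $w_+^2\ge n^3d^2$. Evaluating the sum of squares at zero gives
$$w_+^2\le K(a_nw^2|G|/k+d^2).$$
The normal equations are
$$\sum_Ox_ix_i'\hat\beta_+=\sum_{V\cap G}x_i(y_i-x_i'\hat\beta_+)+\sum_Ox_iy_i.$$
Since $S(V)\le nw_+^2$, the Cauchy–Schwarz inequality gives $4J|\hat\beta_+|\le na_n^{1/2}w_++2d$.

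For sufficiently small $\bar w$, these bounds show that the next state is small and $w_+\le w/2$. This holds whp for all small states at once. As small states have $w\ge2d$, one of them must eventually retain no good observation. Then $V=O$.

3. *The anchors leave.* Least squares on $O$ has $|\hat\beta|=O(d/n)$. The absolute residuals are $d\{1+o(1)\}$ for the anchors and $O(d/n)$ for the core. Thus $w^2/d^2\to K\eta_0/\eta\in(0,1/4)$. By (B.6), the next retained set is exactly the core. It has a full rank design and is fitted exactly by the slope $\beta^*e_1$. The algorithm stops there, with zero scale and no good observation. ■

**Proof of Theorem 4.1(b).** Here $h<\eta$ everywhere. Apply Lemma B.4 with $m=0$ and $t_0=c$. ■

**Proof of Theorem 4.2.** The maximum of $h$ on $(0,t_0]$ is $h\{\min(t_0,t_*)\}$. For stability we use Lemma B.1 with some $t<t_0$ such that $h(t)>\eta$. For collapse we use Lemma B.4.

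1. *Stability from LMS.* Let $\hat M$ be the minimised median, $u=(1-\eta)/2$ and $a=c/\psi^{-1}(1/2)>1$. The good observations are a majority, so comparison with $b=0$ gives $\hat M=O_p(1)$. Hence $S(V_1)=O_p(n)$.

At least $n/2-k$ good absolute residuals are at most $\hat M$. By (A.4),
$$\hat M\ge Q_{\hat\beta_0}(u_n),\qquad u_n=u+o_p(1).\tag{B.7}$$
Lemma A.2 gives $w_0=a\hat M\ge Q_{\hat\beta_0}[\psi\{aQ_0(u_n)\}]$. Therefore $|V_1\cap G|/|G|\ge\psi(t_{\rm LMS})-o_p(1)$, and Lemma B.1 applies.

2. *Collapse from LMS.* Under the contamination above, the median at $b=0$ tends to $Q_0(u)$. Together with (B.7) and (A.3), this forces $\hat\beta_0\to0$ and $\hat M\to Q_0(u)$. So $w_0\to t_{\rm LMS}$.

3. *Stability from IIS.* The estimators on $I_1$ are consistent. Evaluating at $\tilde\beta_1$ gives $S(V_1)\le(|I_1|+c^2|I_2|)\tilde\sigma_1^2=O_p(n)$. The good observations in $I_2$ give $\tilde\sigma_2^2\ge\{f-o_p(1)\}s_{\tilde\beta_2}^2$.

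Without an intercept, $Q_b=s_bQ_0$. So $V_1$ contains a share $\psi(c)+o_p(1)$ of $G\cap I_2$, and a share $\psi(v)$ of $I_1$ with $v\ge c\sqrt f-o_p(1)$. Applying (A.5) in each half gives
$$\frac{w_1^2}{s_{\hat\beta_1}^2}\ge K\,\frac{f\tau(c)+\tau(v)}{f\psi(c)+\psi(v)+1-f}-o_p(1).\tag{B.8}$$
For $v\ge c\sqrt f$ the fraction is at most $v^2$, because $\tau(v)\le v^2\psi(v)$ and $f\tau(c)\le v^2\psi(c)\le v^2\{f\psi(c)+1-f\}$. As $\tau'(v)=v^2\psi'(v)$, the fraction is non-decreasing in $v$ on that range. Hence $|V_2\cap G|/|G|\ge\psi(t_{\rm IIS})-o_p(1)$, and Lemma B.1 applies.

4. *Collapse from IIS.* Under the contamination above, $\tilde\beta_2\to0$ and $\tilde\sigma_2^2\to f$, and whp $O\subset V_1$. So $(\hat\beta_1,w_1)\to(0,t_{\rm IIS})$.

5. *Uniqueness of the boundary.* Clearly $t_{\rm LMS}$ decreases in $\alpha$. So does $t_{\rm IIS}$, since the fraction in (B.8) increases in $f$ as well as in $v$. Both tend to zero as $\alpha\uparrow1/2$. Thus $\eta-h\{\min(t_0,t_*)\}$ is continuous, strictly increasing, and changes sign on $(0,1/2)$. ■

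## C Proofs in §5

By equivariance take $\beta=0$, $\sigma=1$ and $x_i=\tilde x_i$. Write $c=c_n$.

**Proof of Theorem 5.1.**

1. *Uniform expansions.* Assumption 5.1 gives $\max_i(|x_i|+|\varepsilon_i|)=O_p(c)$ and $n^{-1}\sum_O|x_i|^2=o_p(1)$. Computing variances shows that
$$n^{-1}\sum_Gx_i\varepsilon_i=O_p(n^{-1/2}),\qquad n^{-1}\sum_G\varepsilon_i^2=1-k/n+O_p(n^{-1/2}).$$
Let $\mathcal V$ be the class of sets that omit at most $n^{1/2}$ good observations. Omitting these changes each normalised product moment by $O_p(c^2n^{-1/2})$. In particular, $(n^{-1}\sum_Vx_ix_i')^{-1}=O_p(1)$ uniformly on $\mathcal V$.

Put $U=U(V)=n^{-1}\sum_{V\cap O}y_i^2$. By the Cauchy–Schwarz inequality, $|n^{-1}\sum_{V\cap O}x_iy_i|^2\le o_p(1)U$. Hence, uniformly on $\mathcal V$, least squares on $V$ satisfies
$$|\hat\beta|^2=o_p(1)(U+c^{-2}),\qquad S(V)/n=1-k/n+U+o_p(1)(U+c^{-2}).\tag{C.1}$$
Since $c^2\le K=c^2+o(1)$ and $|V|/n\to1$, the threshold satisfies
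$$w^2=\{1+o_p(1)\}c^2(1+U),\qquad\max_i|x_i'\hat\beta|=o_p(w).\tag{C.2}$$

2. *Which good observations can be rejected.* Fix $\delta>0$. By (C.1), whp for all $V\in\mathcal V$,
$$w^2\ge c^2S(V)/n\ge(c^2-\theta-\delta)(1+|\hat\beta|^2/\delta).$$
The Cauchy–Schwarz inequality gives $(\varepsilon_i-x_i'\hat\beta)^2\le(\varepsilon_i^2+\delta|x_i|^2)(1+|\hat\beta|^2/\delta)$. So every rejected good observation belongs to
$$E_\delta=\{i\in G:\varepsilon_i^2>c^2-\theta-\delta-\delta|x_i|^2\}.$$

3. *The Poisson limit.* By Mills' ratio, $n\mathsf P(\varepsilon_i^2>c^2-u)\to\lambda e^{u/2}$ uniformly for bounded $u$. The same quantity is at most a constant times $e^u$ for all $u\ge0$. The first fact gives the limit of the binomial variable $|E|$.

Now condition on $\mathcal F_{i-1}$. Use the first fact where $|x_i|\le L$, and the second with Assumption 5.1(ii) where $|x_i|>L$. For $\delta\le\min(1,\delta_0/2)$ and a constant $C$ not depending on $\delta$ or $L$, this gives
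$$\limsup_n\mathsf E|E_\delta\setminus E|\le\lambda e^{\theta/2}\{e^{\delta(1+L^2)/2}-1\}+Ce^{-\delta_0L^2/2}.$$
Let $\delta\to0$ and then $L\to\infty$. It follows that whp the update of every $V\in\mathcal V$ rejects no good observation outside $E$. In particular, it maps $\mathcal V$ into itself.

4. *The starts.* Steps 1–3 apply to the RLS start, where $w_0^2=c^2S/n$. They also apply to each half sample fit of IIS, with $U$ normalised by the size of that half and with $2\theta$ in place of $\theta$ in steps 2 and 3. In both cases the start satisfies (C.2) and rejects $O_p(1)$ good observations. Hence whp $V_m\in\mathcal V$ for all $m\ge1$, which proves the inclusion.

5. *Equality.* If $y_i=0$ on $O$, then $U=0$, and (C.2) shows that whp all outliers are always retained. Uniformly in $m\ge1$ we then have $|V_m|\ge n-n^{1/2}$ and $\hat\beta_m=O_p(c^2n^{-1/2})$. So $w_m^2=c^2-\theta+o_p(1)$, and the squared good residuals are $\varepsilon_i^2+o_p(1)$ uniformly in $i$. By step 3, the limiting expected number of $\varepsilon_i^2$ within $\delta$ of $c^2-\theta$ is $O(\delta)$. Thus whp the rejected set is $E$ for all $m\ge1$. ■

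**Proof of Theorem 5.2.** Put $Y_i=y_i^2/c^2$, $\theta_n=kc^2/n$ and
$$U_m=U(V_m)=\frac{\theta_n}{k}\sum_{i\in V_m\cap O}Y_i.$$
By (C.2), $\rho_m^2=\{1+o_p(1)\}(1+U_m)$ uniformly in $m$. Moreover, there is a sequence $\delta_n\to0$ such that whp, for all $m$ and all $i\in O$,
$$Y_i\le(1-\delta_n)(1+U_m)\ \Longrightarrow\ i\in V_{m+1}\ \Longrightarrow\ Y_i\le(1+\delta_n)(1+U_m).\tag{C.3}$$
For RLS this includes $m=0$, with $V_0$ the full sample. For IIS with $O\subset I_2$ it includes $m=0$, with $U_0=0$.

1. *Terminal upper bound.* By Theorem 3.1 a terminal set exists. For either algorithm, (C.3) gives $U_\infty\le\{\theta+o(1)\}(1+U_\infty)$. If $\theta<1$, then $\rho_\infty^2\le(1-\theta)^{-1}+o_p(1)$.

2. *Terminal lower bound for RLS.* Give all outliers the same value $Y$, where $Y<1+\theta Y$. By (C.3) they are all retained at every step, so $\rho_\infty^2\to1+\theta Y$. The supremum over such $Y$ is $(1-\theta)^{-1}$ if $\theta<1$, and is infinite otherwise.

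3. *A fixed number of RLS iterations.* Give $m+1$ outliers the values $Y_i=n^2,n^4,\dots,n^{2m+2}$, and give the others zero. If the outlier with value $n^{2j}$ belongs to $V_l$, then $U_l\ge n^{2j-1}$. So the one with value $n^{2j-2}$ belongs to $V_{l+1}$. Hence $U_m\ge n$. This completes (a).

4. *Upper bound for IIS.* Let $k_j$ be the number of outliers retained for the first time in $V_j$, and put $a_j=(1+\delta_n)\theta_nk_j/k$. Then $\sum_ja_j\le\theta+o(1)$. By (C.3), $U_m\le\sum_{j\le m}a_j(1+U_{j-1})$. Induction and the inequality of arithmetic and geometric means give, for all $m$,
$$1+U_m\le\prod_{j=1}^m(1+a_j)\le\Big\{1+\frac{\theta+o(1)}m\Big\}^m\le e^{\theta+o(1)}.$$

5. *Lower bound for IIS.* Fix $m$ and $\delta\in(0,1)$, and put $a=1+(1-\delta)\theta/m$. Divide the outliers into $m$ groups of asymptotically equal size, and give group $j$ the value $Y=(1-\delta)a^{j-1}$. Group 1 belongs to $V_1$. If groups $1,\dots,j$ belong to $V_l$, then
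$$1+U_l\ge1+(a-1)\sum_{i=1}^ja^{i-1}-o(1)=a^j-o(1).$$
By (C.3), groups $1,\dots,\min(j+1,m)$ then belong to $V_{l+1}$. Thus $\rho_l^2\ge a^m-o_p(1)$ for all $l\ge m$. Letting $\delta\to0$ gives the result for fixed $m$. Letting also $m\to\infty$ completes (b).

6. *One outlier in $I_1$.* Give this outlier the value $n^2$, and give the others the value $Y$ from step 2. By (C.2) for the fit on $I_1$, whp all outliers in $I_2$ enter $V_1$. By (C.3) they remain at every later step, so $\rho_\infty^2\ge1+\theta Y-o_p(1)$. With step 1, this proves (c). ■

## References

[1] Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. *Journal of the Royal Statistical Society B* 85, 886–912.

[2] Berrendero, J.R., Mendes, B.V.M. and Tyler, D.E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *The Annals of Statistics* 35, 13–40.

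[3] Davies, L. and Gather, U. (1993). The identification of multiple outliers. *Journal of the American Statistical Association* 88, 782–792.

[4] Gervini, D. and Yohai, V.J. (2002). A class of robust and fully efficient regression estimators. *The Annals of Statistics* 30, 583–616.

[5] Hampel, F.R. (1985). The breakdown points of the mean combined with some rejection rules. *Technometrics* 27, 95–107.

[6] Hendry, D.F., Johansen, S. and Santos, C. (2008). Automatic selection of indicators in a fully saturated regression. *Computational Statistics* 23, 317–335.

[7] Huang, K., Fu, X. and Sidiropoulos, N.D. (2018). On convergence of Epanechnikov mean shift. *AAAI Conference on Artificial Intelligence*. arXiv:1711.07441.

[8] Jiao, X. (2015). *Asymptotic Analysis of Outliers Detection Algorithms Using A New Empirical Process Result*. MPhil thesis, University of Oxford.

[9] Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

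[10] Jiao, X. and Nielsen, B. (2017). Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In *Analytical Methods in Statistics*, pp. 23–52. Springer.

[11] Johansen, S. and Nielsen, B. (2009). An analysis of the indicator saturation estimator as a robust regression estimator. In Castle, J.L. and Shephard, N. (eds.) *The Methodology and Practice of Econometrics*, pp. 1–36. Oxford University Press.

[12] Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* 1, 53–70.

[13] Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. *Scandinavian Journal of Statistics* 43, 321–348.

[14] Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

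[15] Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989). Min-max bias robust regression. *The Annals of Statistics* 17, 1608–1630.

[16] Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *The Annals of Mathematical Statistics* 33, 659–680.

[17] Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *The Annals of Statistics* 50, 1095–1123.

[18] Rousseeuw, P.J. (1984). Least median of squares regression. *Journal of the American Statistical Association* 79, 871–880.

[19] Rousseeuw, P.J. and Croux, C. (1994). The bias of k-step M-estimators. *Statistics & Probability Letters* 20, 411–420.

[20] Rousseeuw, P.J. and Van Driessen, K. (2006). Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery* 12, 29–45.
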